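# THE VALUE OF A TECHNOLOGICAL FORECAST WHEN EQUIPMENT LIVES ARE RANDOM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider infinite horizon replacement of equipment that may deteriorate, be repaired and fail at random. The firm starts with no asset, costs are nonnegative, and new models arrive in an arbitrary manner and remain available thereafter. We compare the best randomized policy that sees new models $T$ periods ahead with a planner who knows them all. Let $X=\min\{\bar n,1/r\}/T$, where $\bar n$ is the maximum physical life and $r$ the interest rate. For large $X$, the worst case ratio of expected discounted costs is within absolute constant factors of

$$\sqrt{\frac{\ln\ln X\,\cdot\,\ln\ln\ln\ln X}{\ln\ln\ln X}}.$$

If service lives are deterministic, or have a bounded coefficient of variation under every operating rule, the order is $\ln\ln\ln X$.

## 1. Introduction

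A firm that must keep a machine in service knows neither how long the machine will last nor what will be on the market when it is replaced. Reliability data describe the first uncertainty. For the second there is seldom a credible model beyond the near future.

Sethi and Chand [1979] and Bean, Lohmann and Smith [1985] give procedures that recognize when a finite forecast settles the first decision. Since the length of that forecast is unknown in advance, Bean, Lohmann and Smith [1994] fix a horizon and bound the resulting loss. They do so by charging each period with the best equivalent annual value. Their bound concerns a single truncation of a deterministic problem, after which optimal decisions resume, and it uses data for a full physical life past the horizon. Behind it lies a broader question. How much does a firm lose if it *never* sees more than $T$ periods ahead, and makes the best use of what it sees?

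In this paper we answer that question up to constant factors, for forecasts that are short relative to physical life and to $1/r$. We assume that the firm starts with no asset, that costs are nonnegative, and that models once offered remain available. Technological change is otherwise unrestricted, and each asset may be any finite Markov decision process. Write

$$X=\frac{\min\{\bar n,1/r\}}{T},\qquad f(X)=\sqrt{\frac{\ln\ln X\cdot\ln\ln\ln\ln X}{\ln\ln\ln X}}.$$

For large $X$, one randomized policy costs at most a constant times $f(X)$ times the optimum under a perfect technological forecast, whatever the course of technology (Theorem 1). No policy improves on this order, even one that is told the probability law of technological change (Theorem 2). For deterministic assets, and whenever all service lives have a bounded coefficient of variation, the order falls to $\ln\ln\ln X$ (Theorem 3). Thus dispersion in service life raises the worst case value of a forecast exponentially, although the forecast says nothing about when any machine will fail.

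Other horizon error bounds appear in Lee and Denardo [1986] and Alden and Smith [1992]. Hopp and Nair [1994] combine Markovian deterioration with a specified stochastic model of innovation. The closest worst case analysis is that of Azar et al. [1999], for machines that neither age nor fail. They obtain a ratio $O(\log\log P)$, where $P$ is the ratio of the largest to the smallest production cost, and a nearly matching lower bound for deterministic policies. For the parking permit problem with $K$ permit types, Meyerson [2005] shows that the randomized ratio has order $\log K$, and Coester and Turoczy [2026] determine it within an additive constant. In these three papers the duration of a purchase is certain. For random lives, the covering algorithm of Buchbinder and Naor [2009], combined with our reduction and rounding, would give $O((\ln\ln X)^2)$. We know of no earlier tight bound.

Section 2 states the problem and Section 3 reduces it to a covering game. Sections 4 and 5 prove the upper and lower bounds. Section 6 applies the method to deterministic and wearing assets, and Section 7 is a summary.

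## 2. Problem Statement

One asset must be in service in each period $t=1,2,\ldots$. The position is initially vacant. The discount factor is $d=1/(1+r)$, where $r>0$.

An *asset* is a Markov decision process with finitely many observable states and finitely many actions, such as operating or repairing. A new copy serves at least one period and at most $\bar n$. It may fail at the end of a period, and it may be retired at the beginning of any period after its first. A *technology* is a list of assets with release periods. At least one asset is released in period 1, and finitely many are released by any given period.

**Assumption 1:** An asset may be installed any number of times from its release on. Its copies evolve independently, by a law that does not depend on the date of installation.

**Assumption 2:** The cost of each period of service is nonnegative, and that of a copy's first period is positive.

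The cost of a period includes the capital consumed, which is the value of the asset at the beginning of the period less its discounted expected resale value at the end. A new asset is valued at its purchase price. Retirement therefore carries no separate cash flow. Revenues bounded by a known constant can be included by charging that constant to every period, as in the transformation of Bean, Lohmann and Smith [1994]. The ratios below then refer to the adjusted costs.

A *scenario* $\sigma$ is an asset together with a deterministic rule, based on the history of the copy, for operating and retiring it. Each asset has finitely many scenarios. Let $\ell_\sigma$ be the random service life and $c_\sigma>0$ the expected undiscounted cost of $\sigma$.

A *$T$-period policy* makes the decisions of period $t$ knowing its own history and the descriptions and release dates of all assets released through period $t+T-1$. It may randomize. The case $T=1$ means no forecast. A *clairvoyant* policy knows the whole technology, but not the future condition of any copy. The technology does not react to the firm's decisions.

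**Definition:** $\rho=\rho(\bar n,r,T)$ is the infimum of the numbers $R$ such that some $T$-period policy has, for every technology, expected discounted cost at most $R$ times the clairvoyant optimum.

Throughout, $\lg$ is the logarithm to base 2, and $C$ denotes a positive absolute constant that may change from line to line.

## 3. Reduction to a Covering Game

The quantity $c_\sigma/E\min(\ell_\sigma,n)$ is an undiscounted equivalent annual cost in which service beyond $n$ periods earns no credit. Lemmas 1 and 2 show that these quantities describe the problem up to constant factors.

**Lemma 1:** Fix a technology, a policy and a horizon $H$, and retire the last asset after period $H$. Let $w_\sigma(t)$ be the probability that scenario $\sigma$ is started in period $t$. The expected undiscounted cost is $\sum_{t\le H}\sum_\sigma w_\sigma(t)c_\sigma$, and

$$\sum_{t\le n}\sum_\sigma w_\sigma(t)\,E\min(\ell_\sigma,n)\ge n,\qquad 1\le n\le H.$$

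**Proof:** Condition on the policy's random numbers and on the history preceding an installation. The treatment of the new copy then depends only on its own history, so it follows a scenario. This gives the cost formula. The lives of the copies installed by period $n$ total at least $n$, and this remains true when each life is truncated at $n$. Take expectations. ∎

**Lemma 2:** Let the position be vacant in period $t_0$. Suppose that nonnegative masses of released scenarios are deposited in a pool over time, the deposits depending only on the technology. Suppose that for each $t$ with $t_0\le t\le H$ there is an integer $n\ge t/2$ such that the masses $w_\sigma$ deposited through period $t$ satisfy

$$\sum_\sigma w_\sigma E\min(\ell_\sigma,n)\ge 3n.$$

Then periods $t_0,\ldots,H$ can be served, without knowledge of future deposits, at expected undiscounted cost at most the final value of $\sum_\sigma w_\sigma c_\sigma$.

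**Proof:** In period $t$, compute the probability that the position is vacant and withdraw that much mass from the pool. If the position is in fact vacant, draw a scenario in proportion to the withdrawn masses and start it. Each scenario is then started with probability equal to its withdrawn mass, which gives the cost bound.

Suppose the pool first has too little mass in period $t$. We could then start all the remaining mass in period $t$ and install nothing afterward. Scenario $\sigma$ would have been started $w_\sigma$ times in expectation. The expected service through period $t+n-1$ would be at least $\sum w_\sigma E\min(\ell_\sigma,n)\ge3n$. This is impossible, since only one asset serves at a time and $t+n-1<3n$. ∎

**Definition:** An instance of the *covering game* has stages $1,\ldots,N$ and finitely many *columns* $v\in\mathbb R_+^N$. Each column is zero before its release stage and nonincreasing from that stage on. Every stage has a column with a positive entry there. At stage $i$ the player sees the columns released so far, and must raise their amounts $z_v$, initially zero, until $\sum_v z_vv(i)\ge1$. The payment is the final $\sum_v z_v$. The *optimum* is the least value of $\sum_vz_v$ over all $z\ge0$ that satisfy the $N$ constraints.

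**Lemma 3:** Let $X\ge2$. If some strategy pays at most $R$ times the optimum on all instances with at most $\lceil\lg X\rceil$ stages, then $\rho\le3e(1+3R)$.

**Proof:** Divide time into blocks of $H=\lfloor\min\{\bar n,1/r\}\rfloor$ periods. Let $W_k$ be the least expected undiscounted cost at which a clairvoyant can serve block $k$, beginning with a vacancy.

Number the periods of this block $1,\ldots,H$. Use the forecast to serve the first $T$ periods optimally, at cost at most $W_k$, and then retire the asset. Create a stage $i\ge1$ for each $n_i=2^{i-1}T<H$. Scenario $\sigma$ supplies the column

$$v_\sigma(i)=\frac{E\min(\ell_\sigma,n_i)}{n_ic_\sigma},\tag{1}$$

released at the first stage $i$ such that $\sigma$ is available in period $n_i$. By Lemma 1 the optimum of this game is at most $W_k$.

Play stage $i$ in period $n_i+1$, and bring the total deposit of each $\sigma$ up to $3z_{v_\sigma}/c_\sigma$. For $n_i<t\le2n_i$, the hypothesis of Lemma 2 holds with $n=n_i$. Hence the block is served at expected cost at most $(1+3R)W_k$.

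It remains to bound $\sum_kd^{(k-1)H}W_k$. Take any clairvoyant policy and let $A_k$ be its expected undiscounted cost in block $k$. Since $d^H\ge1/e$, its discounted cost is at least $e^{-1}\sum_kd^{(k-1)H}A_k$. Clearly $W_1\le A_1$.

If $H<\bar n$, then $rH\ge1/2$ and $d^H\le2/3$. Assumption 1 gives $W_k\le W_1$, so the sum is at most $3A_1$.

If $H=\bar n$, the clairvoyant installs an asset in every block. For $k\ge2$, simulate it up to its first installation in block $k-1$. From there carry out its decisions on real copies, delayed so that this installation falls at the beginning of block $k$. Assumption 1 permits the delay. Thus $W_k\le A_{k-1}+A_k$, and the sum is at most $2\sum_kd^{(k-1)H}A_k$. ∎

The converse uses widely separated scales, a device also found in the lower bound of Azar et al. [1999].

**Lemma 4:** Consider a finite probability distribution on instances with $N$ stages. Suppose all entries are at most $N$ and every stage has an entry of at least 1. Suppose every strategy has expected payment at least $\alpha$, while the expected optimum is at most $\beta$. If $X\ge(2N^2)^N$, then $\rho\ge\alpha/(9e\beta)$.

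**Proof:** Put $n_i=(2N^2)^iT$, so that $n_N\le\min\{\bar n,1/r\}$. For a column $v$ released at stage $a$, create an asset with price $c_v=1/v(a)$, no resale value and no other cost. Its physical life takes values in $\{n_a,\ldots,n_N\}$, and is at least $n_i$ with probability $c_vv(i)$ for $i\ge a$. Release it in period 1 if $a=1$, and in period $n_{a-1}+T$ otherwise. Zero columns are ignored. In period $n_N+T$ release an asset with a life of one period and an arbitrarily small price.

A clairvoyant takes optimal amounts $z_v$ and deposits mass $3z_v/c_v$ of asset $v$, run to failure, at its release. Lemma 2 applies with $n=n_i$ from the release date of stage $i$ through period $n_i+T-1$. The clairvoyant's cost is therefore at most three times the optimum, plus an arbitrarily small amount.

Given a $T$-period policy, let $s_v(i)$ be its expected spending on asset $v$ through period $n_i$. This depends only on the columns released by stage $i$. Any scenario of such an asset has $E\min(\ell,n_i)\le n_i[c_vv(i)+1/(2N^2)]$. Since $1/c_v\le N$, Lemma 1 gives

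$$\sum_vs_v(i)v(i)\ge1-\frac1{2N}\sum_vs_v(i).$$

A player may thus use $z_v=2s_v(i)$ while $\sum_vs_v(i)\le N$. Once this sum exceeds $N$, the player covers each remaining stage at cost at most 1. The payment is at most $3\sum_vs_v(N)$. Since $d^{n_N}\ge1/e$, the policy's discounted cost averages at least $\alpha/(3e)$. The result follows. ∎

## 4. An Upper Bound on the Value of a Forecast

Fix a large integer $K$ and consider games with at most $2^K$ stages. Pad all columns with zeros to length $2^K$. An instance is *normalized* if its entries lie in $\{0,1,2,4,\ldots,2^K\}$ and its optimum is at most 3. A normalized instance may end after any stage without warning, and its optimum refers to the stages played.

We first apply linear programming duality, in the manner of Yao [1977]. For a random instance, $E_t$ and $P_t$ denote conditioning on the first $t$ stages.

**Lemma 5:** There is a number $Q$ with the following properties.

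(a) Some strategy pays at most $8Q$ times the optimum on every instance with at most $2^K$ stages.

(b) There are a random normalized instance and charges $y_t\in[0,1]$, known at stage $t$ and zero after the instance ends, such that $Y=\sum_ty_t$ has mean $Q$ and

$$E_t\sum_{\tau\ge t}y_\tau v(\tau)\le1\quad\text{for every column $v$ released by stage $t$.}\tag{2}$$

**Proof:** Identifying equal columns, there are finitely many normalized instances $\omega$. Write $|\omega|$ for the number of stages, and $\omega'\le\omega$ if $\omega'$ is an initial segment of $\omega$. A strategy assigns an increment $z(v,\omega)\ge0$ to each column released in $\omega$. Let $Q$ be minimal subject to

$$\sum_{\omega'\le\omega}\sum_vz(v,\omega')\,v(|\omega|)\ge1,\qquad\sum_{\omega'\le\omega}\sum_vz(v,\omega')\le Q\qquad\text{for all }\omega.$$

The dual program gives a probability distribution $P$ on instances and numbers $u(\omega)\ge0$, with sum $Q$, such that

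$$\sum_{\omega\ge\omega'}u(\omega)v(|\omega|)\le P\{\omega:\omega\ge\omega'\}$$

for each $v$ released in $\omega'$. Some such $v$ has $v(|\omega'|)\ge1$, so $u(\omega')\le P\{\omega\ge\omega'\}$. When the first $t$ stages are $\omega'$, set $y_t=u(\omega')/P\{\omega\ge\omega'\}$. This proves (b).

For (a), divide an arbitrary instance into phases. In one phase the optimum of the stages so far lies in $(B/2,B]$, where $B$ is a power of 2. Treat the phase as a new instance, with earlier columns released at its first stage. Replace each entry $v(i)$ by $\hat v(i)$, the largest member of $\{0,1,2,4,\ldots,2^K\}$ not exceeding $2Bv(i)$.

The new instance is normalized. Stages that have an entry $2^K$ can be covered at total cost at most 1. At every other stage $\hat v(i)\ge Bv(i)-1/2$ for all $v$. If $z$ covers the original stages with $\sum z_v\le B$, then $2z/B$ covers these other stages at cost at most 2.

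A unit of $\hat v$ is supplied by $2B$ units of $v$, so the phase can be played for at most $2BQ$. The values of $B$ sum to at most four times the final optimum. ∎

The charges $y_t$ play the part of the equivalent annual values in Bean, Lohmann and Smith [1994]. By (2), no purchase has positive expected net value when service is credited at these rates. A clairvoyant, however, can select purchases by their realized value.

**Definition:** $\Phi_t=\max_v\sum_{\tau\ge t}y_\tau v(\tau)$, the maximum being over columns released by stage $t$.

**Lemma 6:** If $D>0$ and $E\sum_ty_t\Phi_t\le D\,EY$, then $Q\le12D$.

**Proof:** Call $t$ good if $\Phi_t\le2D$. The other stages carry expected charge at most $EY/2$. For any column $v$, let $t$ be the first good stage at or after its release, if there is one. Then $\sum_{\tau\text{ good}}y_\tau v(\tau)\le\Phi_t\le2D$. Multiply by optimal amounts $z_v$ and sum over $v$. This shows that the good stages carry charge at most $6D$. Hence $EY\le6D+EY/2$. ∎

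The next lemma is a standard stopping argument for increasing processes (see Garsia [1973]).

**Lemma 7:** Let $g$ be known at stage $t$, with $0\le g\le v$ for a column $v$ released by then. Put $Z=\sum_{\tau\ge t}y_\tau g(\tau)$. For $0\le a\le b$,

$$E_t(Z-b)^+\le e^{-(b-a)}P_t(Z>a).$$

**Proof:** Let $\psi(a)=E_t(Z-a)^+$. Stop at the first stage at which the partial sum exceeds $a$. The excess $Z-a$ is at most the sum from that stage on, whose conditional mean is at most 1 by (2). Hence $\psi(a)\le P_t(Z>a)$. The right side equals $-\psi'(a)$ almost everywhere, so $\psi(b)\le e^{-(b-a)}\psi(a)$. ∎

Write $Y(I)$ for the total charge in a set $I$ of stages, and $Y(t,\tau)=y_t+\cdots+y_\tau$. Put

$$\lambda=\sqrt{K\ln\ln K/\ln K}.$$

A *size* is an integer power of 2. Let $\mathcal S=\{1,1/2,\ldots,2^{-K}\}$.

**Definition:** The *window* of size $s$ at stage $t$ is

$$I_{t,s}=\{\tau\ge t:\ E_tY(t,\tau)\le4s/\lambda\}.$$

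It *overflows* if $Y(I_{t,s})>s$. Let $\pi_{t,s}=P_t(Y(I_{t,s})>s)$.

A window is known at stage $t$, and is either empty or an interval beginning at $t$. By Markov's inequality, $\pi_{t,s}\le4/\lambda$. Lemma 8 shows that a clairvoyant gains more than about $\lambda$ only through overflows.

**Lemma 8:** $E_t\Phi_t\le\lambda+C/\lambda+C\sum_{s\in\mathcal S}\pi_{t,s}$.

**Proof:** Call $\tau\ge t$ a *surprise* if $Y(t,\tau)>\lambda E_tY(t,\tau)$. In any interval $[t,\tau]$, the stages that are not surprises carry charge at most $\lambda E_tY(t,\tau)$, as is seen by looking at the last of them. From stage $t$ on, a released column is a nonnegative combination of indicators of such intervals. By (2), these stages contribute at most $\lambda$ to $\sum_{\tau\ge t}y_\tau v(\tau)$, for every released $v$.

For $0\le k\le K$, let $J_k$ be the set of $\tau\ge t$ at which some column released by $t$ is at least $2^k$. If nonempty, it is an interval beginning at $t$, and a single column is at least $2^k$ on all of it. Every released column is at most $\sum_k2^k\mathbf 1_{J_k}$ from stage $t$ on.

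Fix $k$ and a size $s$. Put $u=2^ks$ and $Z=2^kY(I_{t,s}\cap J_k)$. The surprises $\tau\in J_k$ with $2s<Y(t,\tau)\le4s$ lie in $I_{t,s}$ and carry charge at most $4s$. If there is one, then $Z>2u$. Hence

$$\Phi_t\le\lambda+\sum_s\sum_{k=0}^K4u\,\mathbf 1\{Z>2u\}.$$

Now $P_t(Z>u)\le\pi_{t,s}$, and Lemma 7 gives

$$\tfrac u2P_t(Z>2u)\le E_t\left(Z-\tfrac{3u}2\right)^+\le e^{-u/2}\pi_{t,s}.$$

So the term for $(s,k)$ has conditional mean at most $\min\{4u,8e^{-u/2}\}\pi_{t,s}$. For fixed $s$, these coefficients sum over $k$ to at most $C$. Their sum over all $k$ and all $s\notin\mathcal S$ is also at most $C$: use the first entry of the minimum for $s<2^{-K}$ and the second for $s>1$. For these sizes apply $\pi_{t,s}\le4/\lambda$. ∎

Using $\pi_{t,s}\le4/\lambda$ for every size would bound the sum in Lemma 8 by $4(K+1)/\lambda$. To obtain the exact order we must also show that one stage rarely takes part in overflows of many sizes.

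**Lemma 9:** If $K$ is large and $EY\ge1$, then $E\sum_ty_t\sum_{s\in\mathcal S}\pi_{t,s}\le C\lambda\,EY$.

**Proof:** Terms with $\pi_{t,s}\le1/(\lambda\ln K)$ contribute at most $(K+1)EY/(\lambda\ln K)\le\lambda EY$. The remaining values of $\pi_{t,s}$ lie in at most $C\ln\ln K$ bands $(p,2p]$. Since $K\ln\ln K/(\lambda\ln K)=\lambda$, it suffices to bound the contribution of one band by $CK\,EY/(\lambda\ln K)$.

Fix $p$. For each $s\in\mathcal S$, find the first $t$ with $\pi_{t,s}\in(p,2p]$, select $I_{t,s}$, and repeat after the end of that window. The selected windows of size $s$ are disjoint and contain every such $t$. Whether a window is selected is known at its first stage. Let $M_s$ be the number selected and $M_s^+$ the number of those that overflow.

Each selected window has conditional expected charge at most $4s/\lambda$, and conditional overflow probability above $p$. The contribution of the band is therefore at most

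$$\sum_s2p\,\frac{4s}\lambda EM_s\le\frac8\lambda E\sum_ssM_s^+.\tag{3}$$

Consider a selected window of size $s$ that begins at $t$ and overflows. It may contain a stage with $y_\tau\ge s/4$. The sizes of all such windows total at most $\sum_\tau\sum_{s\le4y_\tau}s\le8Y$. Otherwise all its charges are below $s/4$, and its stages $\tau$ satisfying

$$s/4\le Y(t,\tau-1)\le s\tag{4}$$

carry charge at least $s/2$. Let $D_\tau$ count the sizes $s\in\mathcal S$ for which $\tau$ lies in a selected window and satisfies (4). Then

$$\sum_ssM_s^+\le8Y+2\sum_\tau y_\tau D_\tau.\tag{5}$$

Fix $\tau$ and sizes $s_1,\ldots,s_j$ with $s_{i+1}\le s_i/8$. Let $t_i$ be the first stage of the selected window of size $s_i$ that contains $\tau$, or $\infty$ if there is none. Each $t_i$ is a stopping time. Put $t_{j+1}=\tau$. If all $j$ sizes are counted in $D_\tau$, then by (4) all the events

$$A_i=\{t_i<t_{i+1}\le\tau,\ \ Y(t_i,t_{i+1}-1)\ge s_i/8\},\qquad1\le i\le j,$$

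occur. The event $A_1\cap\cdots\cap A_{i-1}$ is known at stage $t_i$. Given that information, $A_i$ has probability at most $32/\lambda$, because it requires charge $s_i/8$ in a window whose expected charge is at most $4s_i/\lambda$. So all the events occur with probability at most $(32/\lambda)^j$.

Any $3j$ sizes include $j$ that are separated by factors of at least 8. Take $j=\lceil8K/\ln K\rceil$. For large $K$,

$$P(D_\tau\ge3j)\le\binom{K+1}j\left(\frac{32}\lambda\right)^j\le\left(\frac{32e(K+1)}{j\lambda}\right)^j\le K^{-j/4}\le e^{-2K}.$$

There are at most $2^K$ stages, and $y_\tau D_\tau\le K+1$. Hence $E\sum_\tau y_\tau D_\tau\le3j\,EY+1$. Together with (3) and (5), this is the required bound. ∎

**Theorem 1:** Under Assumptions 1 and 2, there are absolute constants $C$ and $X_0$ such that $\rho\le Cf(X)$ whenever $X\ge X_0$.

**Proof:** Take $K=\lceil\lg\lceil\lg X\rceil\rceil$, so that $\lambda\le Cf(X)$. Either $Q<1$, or Lemmas 8 and 9 give $E\sum_ty_t\Phi_t\le C\lambda EY$, and Lemma 6 gives $Q\le C\lambda$. Apply Lemma 5(a) and Lemma 3. ∎

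## 5. A Matching Lower Bound

An asset with a widely dispersed life is a bet on many time scales at once. We construct a game in which each column bets on up to $m$ scales, and only a clairvoyant can choose them well.

Let $m$ be a large power of 2 and $q=\lg m$. Let $x$ be the least integer with $2^x\ge2q$, and put

$$\epsilon=2^{-x},\qquad K=\lceil m^2/(x\epsilon)\rceil.$$

Then $\epsilon q\le1/2$, $\epsilon x\le1/2$, $\epsilon m\ge1$ and $x\le m$. Also, $K$ has order $m^2\ln m/\ln\ln m$.

Take a tree of height $K$ in which each internal node has $x+m$ ordered children. Give each internal node an independent number $G\le x+m$ with

$$P(G\ge b)=2^{1-b}\quad(1\le b\le x),\qquad P(G\ge b)=2\epsilon/m\quad(x<b\le x+m).$$

Thus either $G\le x$ or $G=x+m$. In the second case call the node *long*. The root is *live*, and so are the first $G$ children of each live node. Backward induction from $b=x$ shows that $\phi(b)=E(G-b\mid G\ge b)$ equals 1 for $b\le x$. For $b>x$ it is less than $m$. In particular $EG=2$, so a live node of height $h$ has $2^h$ live leaves on average.

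A leaf has an address $(b_K,\ldots,b_1)$, where $b_h$ specifies the child taken at its ancestor of height $h$. Call $h$ *calm* for the leaf if $b_g\le x$ for all $g\ge1$ with $h-q<g\le h$.

Let $\nu(b)=P(G\ge b)/2$. This is a probability distribution with mass $\epsilon$ on $\{b>x\}$, and a leaf is live with probability $2^K\prod_h\nu(b_h)$. An expected sum over live leaves therefore equals $2^K$ times an expectation $\hat E$, under which the address is drawn from $\nu^K$ and the tree is conditioned on that leaf being live. This is the usual size biasing of a branching process (Lyons, Pemantle and Peres [1995]).

*Retain* the leaves with $\prod_h\nu(b_h)\ge2^{-6K}$. Their number $N$ is at most $2^{6K}$. The entropy of $\nu$, in bits, is

$$\sum_{b\le x}b2^{-b}+\epsilon(q+x)\le3.$$

By Markov's inequality, the retained leaves have $\nu^K$-probability at least $1/2$. On average, at least $2^{K-1}$ of them are live.

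Visit all the leaves from left to right, and release columns as follows.

1. At a leaf that is not live, release a column equal to $N$ at that leaf and zero elsewhere.
2. At a live leaf, release a column equal to 1 at that leaf and zero elsewhere.
3. At a live leaf $t$, for each set $A$ of at most $m$ calm heights, release

$$v_{t,A}(\tau)=\sum_{h\in A}\frac1{m2^h}\,\mathbf 1\{\tau\ge t,\ \tau\text{ and }t\text{ have the same ancestor of height }h\}.$$

The stages of the game are the retained leaves. A column released at another leaf is shown at the next retained one. All columns are nonincreasing after release, and the entries satisfy the hypotheses of Lemma 4.

**Lemma 10:** Every strategy has expected payment at least $2^K/8$.

**Proof:** Let $y_t=1$ if leaf $t$ is live and $y_t=0$ otherwise. The player's information at $t$ is determined by $y_1,\ldots,y_t$, and we let $E_t$ condition on these variables. If $t$ is live, the expected number of live leaves from $t$ on under its ancestor of height $h$ is

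$$1+\sum_{g\le h}\phi(b_g)2^{g-1}.\tag{6}$$

Consider $v_{t,A}$ at a live leaf $t'\ge t$. Let $h_0$ be the height of the lowest common ancestor of $t$ and $t'$. Only terms with $h\ge h_0$ remain, and the two addresses agree at heights above $h_0$. If $h\in A$, a coordinate $b_g>x$ of $t'$ with $g\le h$ must therefore have $g\le h-q$ or $g\le h_0$. So (6), evaluated at $t'$, is at most $2^h+m2^{h-q}+m2^{h_0}$. It follows that

$$E_{t'}\sum_{\tau\ge t'}y_\tau v_{t,A}(\tau)\le\sum_{h\in A,\ h\ge h_0}\left(\frac2m+2^{h_0-h}\right)\le4.$$

Conditioning at the next live leaf extends this bound to leaves $t'$ that are not live. It is immediate for the other columns. Thus each unit paid supplies expected coverage at most 4 to present and future live leaves. Each retained live leaf requires coverage 1, and their expected number is at least $2^{K-1}$. ∎

**Lemma 11:** The expected optimum is at most $153\cdot2^K/m$.

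**Proof:** At each live leaf, retained or not, list the calm heights at which its ancestor is long. Split the list into as few sets $A$ of size at most $m$ as possible, and buy amount $8/m$ of each corresponding column. Under $\hat P$, the probability that $b_h\le x$ and the ancestor of height $h$ is long equals $x\epsilon/m$. The list has mean length at most $Kx\epsilon/m\le2m$, so at most three columns are bought on average. These purchases have expected cost at most $24\cdot2^K/m$.

Consider a live leaf $\tau$ and a height $h$ with $b_h>x$. The ancestor at that height is long. Let $U_h$ count the live leaves, under its first $x$ children, for which $h$ is calm. Each of them precedes $\tau$ and has $h$ on its list. Set $\xi_h=2^{-h}U_h$ if $b_h>x$, and $\xi_h=0$ otherwise. The coverage at $\tau$ is at least $(8/m^2)\sum_h\xi_h$.

Under $\hat P$ the $\xi_h$ are independent, since they depend on different address coordinates and on disjoint subtrees off the path to $\tau$. Moreover,

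$$\hat E\xi_h\ge\epsilon\,2^{-h}\,x2^{h-1}(1-\epsilon)^q\ge\epsilon x/4.$$

For the second moment, note that $EG^2\le6+8\epsilon m$. The number of live leaves under a live node of height $g$ has variance $2^{g-1}(2^g-1)\operatorname{Var}G$. Its second moment is therefore at most $(2+4\epsilon m)4^g\le6\epsilon m4^g$. Hence

$$\hat E\xi_h^2\le\epsilon\,4^{-h}x^2\cdot6\epsilon m4^{h-1}\le2\epsilon^2x^2m.$$

Since $K\epsilon x\ge m^2$, Chebyshev's inequality gives

$$\hat P\Big(\sum_h\xi_h<\frac{m^2}8\Big)\le\frac{2K\epsilon^2x^2m}{(K\epsilon x/8)^2}=\frac{128m}K\le\frac{128}m.$$

Cover the deficient live leaves individually, at expected cost at most $128\cdot2^K/m$. The retained leaves that are not live cost at most $1\le2^K/m$ in all. ∎

**Theorem 2:** There are absolute constants $C$ and $X_0$ such that $\rho\ge f(X)/C$ whenever $X\ge X_0$. The bound holds with assets whose only cost is a purchase price. It also holds for the ratio of expected costs under a distribution on technologies that is known to the policy.

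**Proof:** Take the largest $m$ for which $2^{6K}\le\sqrt{\ln X}$. For large $X$ we then have $(2N^2)^N\le X$. Doubling $m$ changes $K$ by a bounded factor, so $K$ has order $\ln\ln X$. Hence $m$ has order $\sqrt{K\ln\ln K/\ln K}$, which is the order of $f(X)$. Lemmas 4, 10 and 11 give $\rho\ge m/C$. The proof of Lemma 4 uses only assets of the stated kind, and averages over a distribution that does not depend on the policy. ∎

## 6. Application to Deterministic and Wearing Assets

For $\kappa\ge1$, let $\rho_\kappa$ be defined as $\rho$ is, but over technologies in which every scenario satisfies

$$E\ell_\sigma^2\le\kappa(E\ell_\sigma)^2.\tag{7}$$

Deterministic assets, with arbitrary age profiles of cost, satisfy (7) with $\kappa=1$. Under age replacement, with failure the only observation and an increasing failure rate, (7) holds with $\kappa=2$. Indeed, $E(\ell-k)^+\le P(\ell>k)E\ell$ for such lives, and summing over $k\ge0$ gives $E\ell(\ell+1)/2\le(E\ell)^2$.

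The lower bound below is a form of the recursive parking permit argument of Meyerson [2005] and Coester and Turoczy [2026]. We include it because Lemma 4 requires a bound on the number of stages.

**Theorem 3:** Under Assumptions 1 and 2, there are absolute constants $C$ and $X_0$ such that, for $X\ge X_0$ and $\kappa\ge1$,

$$C^{-1}\ln\ln\ln X\le\rho_\kappa\le C\kappa\ln\ln\ln X.$$

**Proof:** Apply $\min(\ell,n)\ge\ell-\ell^2/(4n)$ at $n=\kappa E\ell/2$. By (7), $E\min(\ell,n)\ge E\ell/2$ at this point. Monotonicity and concavity in $n$ then give

$$\frac{\min(E\ell,n)}{2\kappa}\le E\min(\ell,n)\le\min(E\ell,n)\qquad\text{for all }n>0.$$

In Lemma 3 we may therefore replace (1) by the smaller column $\min(1,E\ell_\sigma/n_i)/(2\kappa c_\sigma)$. The optimum increases by a factor of at most $2\kappa$.

Let $[\,\cdot\,]$ denote rounding down to $\{0,1,2,4,\ldots,2^K\}$. After the rounding in Lemma 5, these columns have the form $\min\{[A],[A'/n_i]\}$. Those with the same $[A]$ are ordered by $A'$. So at each stage, at most $K+1$ released columns dominate all the others from that stage on.

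Restrict the program of Lemma 5 to normalized instances with this property, which passes to initial segments. Lemma 7 gives $E_t\Phi_t\le b+(K+1)e^{-b}$ for every $b\ge0$. Take $b=\ln(K+1)$. Lemma 6 gives $Q\le12(1+\ln(K+1))$, and the upper bound follows as in Theorem 1.

For the lower bound, use a tree of height $K$ with $K$ children per node, and let $P(G\ge b)=2^{1-b}$ for $b\le K$, with $G\le K$. All $N=K^K$ leaves are stages. At the first leaf under each node of height $h\ge0$, release $2^{-h}$ times the indicator of the leaves under that node. Treat leaves that are not live as before. Each column is constant on its support, so Lemma 4 produces deterministic lives.

Now $\phi\le1$ and $EG\le2$, so the expected number of live leaves remaining under a node of height $h$ never exceeds $2^h$. As in Lemma 10, the expected payment is at least the expected number of live leaves. This is $(2-2^{1-K})^K\ge2^{K-1}$.

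A clairvoyant can cover a live node either with its own column or child by child. Suppose $2^{h-1}\theta$ bounds the expected cost at height $h-1$, where $0<\theta\le1$. Let $G'$ be an untruncated geometric variable with mean 2, so that $E(G'-u)^+\ge2^{1-u}$ for $u\ge0$. By Jensen's inequality, the expected cost at height $h$ is at most

$$2^hE\min(1,G'\theta/2)\le2^h\theta(1-4^{-1/\theta}).$$

Put $\theta_0=1$ and $\theta_h=\theta_{h-1}(1-4^{-1/\theta_{h-1}})$. Then $1/\theta_h\ge1/\theta_{h-1}+4^{-1/\theta_{h-1}}$, so $4^{1/\theta_h}\ge4^{1/\theta_{h-1}}+1$. The expected optimum is therefore at most $2^K/\log_4K+1$. Take the largest $K$ with $K^K\le\sqrt{\ln X}$ and apply Lemma 4. ∎

## 7. Summary

We have determined the order of the worst case cost of a limited technological forecast, for a single position that starts vacant, with nonnegative costs and models that remain available. The order is $f(X)$ for general stochastic assets. It is $\ln\ln\ln X$ for deterministic assets and for lives of bounded relative variance. Both grow so slowly that a forecast covering the square root of $\min\{\bar n,1/r\}$ periods improves the guarantee over no forecast by only a constant factor.

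The results concern orders of growth. At realistic values of $X$ the constants matter more than the iterated logarithms, and we have not optimized them. The policy of Theorem 1 is randomized and comes from a finite but very large linear program, and we make no claim that it can be computed efficiently.
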